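# Lagrange Multipliers Generated by Shrinking Projection Methods for Split Common Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multipliers of the subproblems in the shrinking projection method of Wu and Cheng (2014) assemble into a dual sequence for the split problem. For consistent problems with boundedly linearly regular quasinonexpansive mappings, and under their parameter conditions, we prove that this sequence is bounded if and only if the nearest solution has a Lagrange multiplier. No constraint qualification is assumed. For split feasibility problems that have multipliers, constant parameters confine the sequence asymptotically to an explicit ball around a weighted least-norm multiplier, and suitable vanishing parameters give strong convergence. Finite-dimensional examples show that the radius is attained and that boundedness can fail if the cuts are replaced by supporting half-spaces.

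## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ be quasinonexpansive, with fixed-point sets $C$ and $Q$. The split common fixed-point problem (SCFP) [1, 2] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

When $U=P_C$ and $T=P_Q$, it is the split feasibility problem (SFP) [3]. We assume throughout that $\Gamma\neq\emptyset$, fix $u\in H_1$, and put $p=P_\Gamma u$.

Building on Takahashi et al. [4], Wu and Cheng [5] studied the following method. Let $C_1=H_1$, $h_1=u$, and

$$\begin{aligned} w_n&=h_n-\gamma_nA^*(I-T)Ah_n, & y_n&=\alpha_nw_n+(1-\alpha_n)Uw_n,\\ C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|h_n-z\|\}, & h_{n+1}&=P_{C_{n+1}}u.\end{aligned}\tag{2}$$

They proved that $h_n\to p$ under the following condition:

(W) $I-U$ and $I-T$ are demiclosed at zero, $\gamma_n=\gamma>0$ with $\gamma\|A\|^2<1$, $\{\alpha_n\}\subset(0,1)$, and $\liminf_n\alpha_n(1-\alpha_n)>0$.

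The set of Lagrange multipliers of $p$ is

$$\Lambda=\{(v,q)\in N_C(p)\times N_Q(Ap): u-p=v+A^*q\},\tag{3}$$

where $N$ denotes the normal cone. This set may be empty or unbounded. Its least-norm element is of particular interest because it measures sensitivity to the constraints; see [6].

Method (2) has no dual variable. However, it merges two steps into a single cut, so the normal of each cut has two parts. Put

$$\begin{gathered}\beta_j=1-\alpha_j,\qquad a_j=(I-U)w_j,\qquad b_j=(I-T)Ah_j,\\ \xi_j=(\beta_ja_j,\gamma_jb_j),\qquad L(v,q)=v+A^*q.\end{gathered}$$

Then $h_j-y_j=L\xi_j$, and the $j$th cut is $\langle L\xi_j,z\rangle\le c_j$, where $c_j=\frac12(\|h_j\|^2-\|y_j\|^2)$. By the optimality conditions for projection onto a polyhedron [7, Chapter 6], there are $\lambda_j^n\ge0$ such that

$$u-h_n=\sum_{j<n}\lambda_j^nL\xi_j,\qquad \lambda_j^n(\langle L\xi_j,h_n\rangle-c_j)=0.\tag{4}$$

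We choose any such numbers and define the *dual sequence*

$$\zeta_n=(v_n,q_n)=\sum_{j<n}\lambda_j^n\xi_j.\tag{5}$$

Thus $u-h_n=v_n+A^*q_n$, as in (3). Does $\{\zeta_n\}$ find the multipliers, and if so, which one?

Questions of this kind have been studied for other methods. In finite dimensions, Pang [8] proved boundedness of the dual iterates of Dykstra's algorithm, and of a variant with supporting half-spaces, under qualification conditions on the normal cones. Wang and Pong [9] proved that a Dykstra-type method for split problems approaches the dual solution set under a relative interior condition. Alvarez et al. [10] obtained dual convergence for penalty methods under Slater's condition. Methods that iterate on the dual variable itself can dispense with qualifications [11, 12].

The closest result we know is that of Haeser et al. [13], which extends work of Mizuno et al. [14]. For finite-dimensional convex programs that have a multiplier, an interior point method has bounded dual iterates if it reduces infeasibility and complementarity at the same rate. We borrow their idea of testing the iterates against a multiplier through the Lagrangian. In our setting, the mechanism is that the cuts in (2) stop short of the constraint sets by a definite amount. We know of no earlier result on the dual sequence of a shrinking projection method.

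In Section 3, we show that $\{\zeta_n\}$ is bounded exactly when $\Lambda\ne\emptyset$, provided that (W) holds and each of $U$ and $T$ is boundedly linearly regular. Nothing is assumed about the relative position of $C$, $Q$, and $A$. For the SFP we obtain more. For example, if $C=H_1$, $\gamma_n=\gamma$, and $q^*$ is the least-norm multiplier, then

$$\limsup_{n\to\infty}\|q_n-q^*\|\le\sqrt{\gamma/2}\,\|u-p\|,\tag{6}$$

however large $\|q^*\|$ may be. In Section 4, we show that equality can hold in (6), and that the deeper cuts of Kelley's type [15] can make the dual sequence unbounded.

## 2. Preliminaries

Throughout, $0<\beta_n<1$, $\gamma_n>0$, and $\gamma_n\|A\|^2<1$. We write $d=\|u-p\|$ and $r_n=\|u-h_n\|$.

A mapping $U$ is *boundedly linearly regular* [16] if for every bounded set there is $\kappa>0$ such that $\operatorname{dist}(x,\operatorname{Fix}(U))\le\kappa\|x-Ux\|$ on that set. Every metric projection has this property with $\kappa=1$.

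For $\zeta=(v,q)\in H_1\times H_2$, let

$$\sigma(\zeta)=\sup_{z\in C}\langle v,z\rangle+\sup_{y\in Q}\langle q,y\rangle,\qquad D(\zeta)=\langle L\zeta,u\rangle-\tfrac12\|L\zeta\|^2-\sigma(\zeta).$$

The function $D$ is the Fenchel dual objective of the problem of projecting $u$ onto $\Gamma$. It is concave and weakly upper semicontinuous. The first lemma is standard.

**Lemma 1.** *For all $x\in H_1$ and $\zeta\in H_1\times H_2$,*

$$\tfrac12\|u-x\|^2-D(\zeta)=\tfrac12\|u-x-L\zeta\|^2+\sigma(\zeta)-\langle L\zeta,x\rangle.\tag{7}$$

*Moreover, $D(\zeta)\le d^2/2$, with equality if and only if $\zeta\in\Lambda$.*

*Proof.* Expanding the square gives (7). Now take $x=p$. The term $\sigma(\zeta)-\langle L\zeta,p\rangle$ is nonnegative, and it vanishes exactly when $\zeta\in N_C(p)\times N_Q(Ap)$. □

We call $S_j=c_j-\sigma(\xi_j)$ the *slack* of the $j$th cut.

**Lemma 2.** *One has*

$$S_j\ge\tfrac12\beta_j(1-\beta_j)\|a_j\|^2+\tfrac12\gamma_j(1-\gamma_j\|A\|^2)\|b_j\|^2.\tag{8}$$

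*For the SFP,*

$$S_j=\beta_j\left(1-\tfrac12\beta_j\right)\|a_j\|^2+\gamma_j\|b_j\|^2-\tfrac12\gamma_j^2\|A^*b_j\|^2.\tag{9}$$

*Proof.* Adding and subtracting $\frac12\|w_j\|^2$ gives

$$c_j=\beta_j\langle a_j,w_j\rangle-\tfrac12\beta_j^2\|a_j\|^2+\gamma_j\langle b_j,Ah_j\rangle-\tfrac12\gamma_j^2\|A^*b_j\|^2.$$

For $z\in C$, the inequality $\|Uw_j-z\|\le\|w_j-z\|$ says that $\langle a_j,z\rangle\le\langle a_j,w_j\rangle-\frac12\|a_j\|^2$. If $U=P_C$, then $\sup_{z\in C}\langle a_j,z\rangle=\langle a_j,w_j\rangle-\|a_j\|^2$. The same statements hold for $b_j$, $Ah_j$, and $Q$. Substitution gives (8) and (9). □

Since $S_j\ge0$, we have $\Gamma\subset C_n$. Hence (2) is well defined and $r_n\le d$. For $m\ge n$ we have $h_m\in C_n$, and therefore

$$\|h_m-h_n\|^2\le r_m^2-r_n^2.\tag{10}$$

**Lemma 3.** *Let $E_n=\sum_{j<n}\lambda_j^nS_j$. Then*

$$\tfrac12r_n^2+E_n\le D(\zeta_n)\le\tfrac12d^2.\tag{11}$$

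*If $\zeta=(v,q)$ satisfies $D(\zeta)\ge D(\zeta_n)$, then for every $j<n$,*

$$E_n\le\langle v,h_j-P_Cw_j\rangle+\langle q,Ah_j-P_QAh_j\rangle.\tag{12}$$

*Proof.* By (7) with $x=h_n$, by (4), and by the sublinearity of $\sigma$,

$$D(\zeta_n)-\tfrac12r_n^2=\langle L\zeta_n,h_n\rangle-\sigma(\zeta_n)\ge\sum_{j<n}\lambda_j^n(c_j-\sigma(\xi_j))=E_n.$$

Together with Lemma 1, this proves (11). Next, (7) with $x=h_j$ and the inequality $r_j\le r_n$ give

$$\langle L\zeta,h_j\rangle-\sigma(\zeta)\ge D(\zeta)-\tfrac12r_j^2\ge D(\zeta_n)-\tfrac12r_n^2\ge E_n.$$

Finally, $\sigma(\zeta)\ge\langle v,P_Cw_j\rangle+\langle q,P_QAh_j\rangle$. □

## 3. Dual Sequences of Shrinking Projection Methods

We begin with the SCFP.

**Theorem 4.** *Suppose that (W) holds.*

1. *$D(\zeta_n)\to d^2/2$, and every weak cluster point of $\{\zeta_n\}$ belongs to $\Lambda$. If $\Lambda=\emptyset$, then $\|\zeta_n\|\to\infty$.*
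2. *If $U$ and $T$ are also boundedly linearly regular, then there is $M>0$ such that*
$$\|\zeta_n\|\le M\inf\{\|\zeta\|:D(\zeta)\ge D(\zeta_n)\}\quad\text{for all }n.$$
*In particular, $\{\zeta_n\}$ is bounded if and only if $\Lambda\ne\emptyset$.*

*Proof.* (1) By [5, Theorem 3], $h_n\to p$. Hence $r_n\to d$, and (11) gives $D(\zeta_n)\to d^2/2$. By weak upper semicontinuity and Lemma 1, all weak cluster points lie in $\Lambda$. If $\Lambda=\emptyset$, no subsequence can therefore be bounded.

(2) By (W) and (8), there is $c>0$ such that $S_j\ge c\|\xi_j\|^2$ for all $j$. The sequences $\{Ah_j\}$ and $\{w_j\}$ are bounded, so for some $\kappa$,

$$\|h_j-P_Cw_j\|\le\gamma\|A^*b_j\|+\kappa\|a_j\|,\qquad\|Ah_j-P_QAh_j\|\le\kappa\|b_j\|.$$

Let $D(\zeta)\ge D(\zeta_n)$. Since $\inf_j\beta_j>0$, inequality (12) gives $E_n\le c'\|\zeta\|\|\xi_j\|$ for $j<n$, where $c'$ is independent of $n$, $j$, and $\zeta$. Put $W=\sum_{j<n}\lambda_j^n\|\xi_j\|$. By the Cauchy–Schwarz inequality,

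$$cW^2\le\Big(\sum_{j<n}\lambda_j^n\Big)E_n\le c'\|\zeta\|W.$$

Hence $\|\zeta_n\|\le W\le(c'/c)\|\zeta\|$. If $\Lambda\neq\emptyset$, any fixed $\zeta\in\Lambda$ can be used for all $n$. The converse follows from (1). □

**Example 5.** The regularity assumption in (2) cannot simply be omitted. Let $A$ be the inclusion of $\mathbb R$ in $\mathbb C=\mathbb R^2$, and let $U=I$, $Ty=e^{i\min\{|y|,1\}}y$, and $u=1$. Then $T$ is continuous and quasinonexpansive, $Q=\{0\}$, $p=0$, and $(0,1)\in\Lambda$. For $\gamma_n=\gamma\in(0,1)$, the iterates

$$h_{n+1}=h_n-\tfrac12\gamma h_n(1-\cos h_n)$$

decrease to $0$, and only the last cut is active. Therefore $q_{n+1}=(1-h_{n+1})(1-i\cot(h_n/2))$, which is unbounded.

We now turn to the SFP. Given $\beta\in(0,1)$ and $\gamma>0$ with $\gamma\|A\|^2<1$, define for $\zeta'=(v',q')$ and $\zeta=(v,q)$

$$\begin{aligned}B(\zeta',\zeta)&=\tfrac1\beta\langle v',v\rangle+\tfrac1\gamma\langle q',q\rangle+\langle A^*q',v\rangle,\\ [\zeta',\zeta]&=\tfrac1\beta\langle v',v\rangle+\tfrac1\gamma\langle q',q\rangle-\langle A^*q',A^*q\rangle.\end{aligned}$$

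The step-size bound makes $[\cdot,\cdot]$ an equivalent inner product on $H_1\times H_2$.

**Theorem 6.** *Let $U=P_C$, $T=P_Q$, $\gamma_n=\gamma$, and $\alpha_n=\alpha=1-\beta$.*

1. *For every $n$ and every $\zeta$ with $D(\zeta)\ge D(\zeta_n)$,*
$$B(\zeta_n,\zeta_n-\zeta)\le\tfrac12\|u-h_n\|^2.\tag{13}$$
2. *If $\Lambda\neq\emptyset$ and $\zeta^*=(v^*,q^*)$ minimizes $[\zeta,\zeta]$ over $\Lambda$, then*
$$\limsup_{n\to\infty}\Big(\frac{\alpha}{1-\alpha}\|v_n-v^*\|^2+\frac1\gamma\|q_n-q^*\|^2\Big)\le\frac12\|u-p\|^2.\tag{14}$$
3. *Suppose that $C=H_1$, and let $\hat q_n$ be the least-norm element of $\{q:D(0,q)\ge D(\zeta_n)\}$. Whether or not $\Lambda$ is empty,*
$$\|q_n-\hat q_n\|\le\sqrt{\gamma/2}\,\|u-h_n\|\quad\text{for all }n.$$

*Proof.* (1) The quadratic form

$$S(\zeta):=B(\zeta,\zeta)-\tfrac12\|L\zeta\|^2=\left(\tfrac1\beta-\tfrac12\right)\|v\|^2+\tfrac1\gamma\|q\|^2-\tfrac12\|A^*q\|^2$$

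is positive definite, and $S_j=S(\xi_j)$ by (9). Since $h_j-P_Cw_j=a_j+\gamma A^*b_j$, the right side of (12) equals $B(\xi_j,\zeta)$. The convexity and homogeneity of $S$, followed by (12), give

$$S(\zeta_n)\le\Big(\sum_{j<n}\lambda_j^n\Big)E_n\le\sum_{j<n}\lambda_j^nB(\xi_j,\zeta)=B(\zeta_n,\zeta).$$

This is (13), because $L\zeta_n=u-h_n$.

(2) Put $\eta_n=\zeta_n-\zeta^*$. By Theorem 4, $\{\zeta_n\}$ is bounded. Also $L\eta_n=p-h_n\to0$. Since

$$B(\zeta_n,\eta_n)=[\zeta_n,\eta_n]+\langle A^*q_n,L\eta_n\rangle,$$

inequality (13) gives $\limsup_n[\zeta_n,\eta_n]\le d^2/2$.

The set $\Lambda$ is closed and convex, so $[\zeta^*,\zeta-\zeta^*]\ge0$ for $\zeta\in\Lambda$. All weak cluster points of $\{\zeta_n\}$ lie in $\Lambda$, and hence $\liminf_n[\zeta^*,\eta_n]\ge0$. Subtracting, we get $\limsup_n[\eta_n,\eta_n]\le d^2/2$.

Finally, $L\eta_n\to0$ and the boundedness of $\{\eta_n\}$ imply that $\|A^*(q_n-q^*)\|^2-\|v_n-v^*\|^2\to0$. Since $1/\beta-1=\alpha/(1-\alpha)$, we obtain (14).

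(3) Here $v_n=0$, so (13) gives $\langle q_n,q_n-\hat q_n\rangle\le\gamma r_n^2/2$. The set defining $\hat q_n$ is closed and convex and contains $q_n$. Thus $\langle\hat q_n,q_n-\hat q_n\rangle\ge0$, and we subtract as before. □

If $C=H_1$, then $v=0$ and $A^*q=u-p$ on $\Lambda$. In that case $q^*$ is the ordinary least-norm multiplier, and (14) becomes (6).

The next theorem removes the error in (14) by letting both parameters tend to zero.

**Theorem 7.** *Let $U=P_C$, $T=P_Q$, $\gamma_n=\tau_n\gamma$, and $1-\alpha_n=\tau_n\beta$, where $\beta$ and $\gamma$ are as above. Suppose that $\tau_n\in(0,1]$, $\tau_n\to0$, and $\sum_n\tau_n^2=\infty$. Then $h_n\to p$. If $\Lambda=\emptyset$, then $\|\zeta_n\|\to\infty$. Otherwise, $\{\zeta_n\}$ converges strongly to the minimizer $\zeta^\circ$ over $\Lambda$ of*

$$|\zeta|^2:=\tfrac1\beta\|v\|^2+\tfrac1\gamma\|q\|^2.$$

*Proof.* By (10), $\{h_n\}$ converges to some $h$, and $\sum_n\|h_{n+1}-h_n\|^2<\infty$. Since $h_{n+1}\in C_{n+1}$, we have $\|h_n-y_n\|\le2\|h_{n+1}-h_n\|$. On the other hand,

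$$\tau_n^{-1}(h_n-y_n)\to g:=\beta(I-P_C)h+\gamma A^*(I-P_Q)Ah.$$

The divergence of $\sum_n\tau_n^2$ forces $g=0$. Hence

$$0=\langle g,h-p\rangle\ge\beta\operatorname{dist}(h,C)^2+\gamma\operatorname{dist}(Ah,Q)^2.$$

Thus $h\in\Gamma$, and $\|u-h\|\le d$ gives $h=p$. The proof of Theorem 4(1) used only this convergence, so its conclusions hold here too.

Suppose that $\Lambda\ne\emptyset$. From (9), and from (12) with $\zeta=\zeta^\circ=(v^\circ,q^\circ)$, we get for $j<n$

$$\begin{aligned}S_j&\ge\tau_j^{-1}(1-\tau_j/2)|\xi_j|^2,\\ E_n&\le\langle v^\circ,a_j\rangle+\langle q^\circ,b_j\rangle+\tau_j\gamma\langle v^\circ,A^*b_j\rangle\le\tau_j^{-1}(1+\tau_j)|\zeta^\circ||\xi_j|.\end{aligned}$$

Put $\rho_j=(1-\tau_j/2)/(1+\tau_j)$. The two inequalities imply $E_n\rho_j|\xi_j|\le|\zeta^\circ|S_j$. Multiplying by $\lambda_j^n$ and summing, we obtain, when $E_n>0$,

$$\sum_{j<n}\rho_j\lambda_j^n|\xi_j|\le|\zeta^\circ|.\tag{15}$$

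If $E_n=0$, then every $\lambda_j^n\xi_j$ is zero, so (15) still holds.

By (11), $E_n\to0$. Hence $\lambda_j^n\xi_j\to0$ as $n\to\infty$ for each fixed $j$. Since $\rho_j\to1$, inequality (15) gives $\limsup_n|\zeta_n|\le|\zeta^\circ|$. Every weak cluster point lies in $\Lambda$ and must therefore equal $\zeta^\circ$. Weak convergence and the bound on the norms yield strong convergence. □

**Remark 8.** Consider the minimum-norm solution $p$ of a solvable equation $Ax=f$, so that $u=0$, $C=H_1$, and $Q=\{f\}$. With constant parameters, $h_n=-A^*q_n$, and $\{q_n\}$ is bounded if and only if $p\in\operatorname{ran}A^*$. In that case $q_n\rightharpoonup q^*$, because $q_n\in\operatorname{ran}A$ and $q^*$ is the only multiplier in $\overline{\operatorname{ran}A}$. We do not know whether this convergence is always strong.

## 4. Sharpness

In this section we consider the SFP with

$$H_1=C=\mathbb R^2,\qquad H_2=\mathbb R^4,\qquad A(t,x)=(t,t,x,0),\qquad u=(1,0).$$

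Thus $\|A\|^2=2$ and $v_n=0$. We compare two methods.

- *Method I* is (2) with $\gamma_n=\gamma\in(0,1/2)$. We put $\theta=\gamma/2$.
- *Method II* uses the supporting cuts $\langle b_n,Az-P_QAh_n\rangle\le0$ instead. Its dual sequence is $q_n=\sum_{j<n}\lambda_j^nb_j$, where the $\lambda_j^n$ are the multipliers of these cuts, as in (4).

**Theorem 9.** *Let $q^*=(1,0,0,0)$. In each case below, there is a compact convex set $Q$ for which $h_n\to p=0$, the least-norm multiplier is $q^*$, and the stated conclusion holds.*

1. *For Method I, with any given $\gamma\in(0,1/2)$,*
$$\liminf_{n\to\infty}\|q_n-q^*\|=0,\qquad\limsup_{n\to\infty}\|q_n-q^*\|=\sqrt{\gamma/2}\,\|u-p\|.$$
2. *For Method II, $\{q_n\}$ is unbounded.*

We will prescribe the trajectory first and then fit $Q$ to it.

For $0<t\le1$, let $e(t)$ be the projection of $(t,t)$ onto the unit disc centered at $(-1,0)$. With $N(t)=\|(1+t,t)\|$ and $\nu(t)=(1+t,t)/N(t)$, put

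$$b(t)=(t,t)-e(t)=(N(t)-1)\nu(t),\qquad\phi(t)=\langle b(t),(1,1)\rangle.$$

Then $t\le\phi(t)\le2t$. As $t\to0$, we have $\phi(t)\sim t$, $b(t)/\phi(t)\to(1,0)$, and $e(t)/t\to(0,1)$. The polar angle of $\nu(t)$ has derivative $N(t)^{-2}\ge1/5$. Hence there is an absolute constant $c_0>0$ such that, for $t,t'\in(0,1]$,

$$\langle b(t),e(t)-e(t')\rangle=\tfrac12(N(t)-1)\|\nu(t)-\nu(t')\|^2\ge c_0\phi(t)(t-t')^2.\tag{16}$$

A *step* consists of a point $h_n=(t_n,x_n)$ and two numbers $K_n$ and $s_n$. Put $\varepsilon_n=\phi(t_n)$, $m_n=x_n-\varepsilon_nK_n$, and

$$\begin{gathered}b_n=(b(t_n),\varepsilon_nK_n,\varepsilon_ns_n),\qquad e_n=Ah_n-b_n=(e(t_n),m_n,-\varepsilon_ns_n),\\ J(n,k)=K_nm_k-s_n\varepsilon_ks_k.\end{gathered}$$

By (16), the condition

$$J(n,k)-J(n,n)\le c_0(t_n-t_k)^2\quad\text{for all }n,k\tag{17}$$

implies $\langle b_n,e_k-e_n\rangle\le0$ for all $n,k$. In that case the set $Q=\overline{\operatorname{conv}}\{e_k\}$ satisfies $(I-P_Q)Ah_n=b_n$.

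Since $A^*b_n=\varepsilon_n(1,K_n)$, the $n$th cut is $t+K_nx\le R_n$, where

$$R_n=\begin{cases}t_n+K_nx_n-\theta\varepsilon_n(1+K_n^2)&\text{for Method I},\\ R(t_n)+J(n,n)&\text{for Method II}.\end{cases}\tag{18}$$

Here

$$R(t)=\frac{\langle b(t),e(t)\rangle}{\phi(t)}=\frac{t^2}{(N(t)+1+t)(1+2t)}\sim\frac{t^2}2.$$

We call the boundary of the $n$th cut *line $n$*. A point $(t,x)$ with $t<1$ that lies on two lines with parameters $K<K'$ is the projection of $u$ onto the intersection of the two cuts, provided that

$$K\le-x/(1-t)\le K'.\tag{19}$$

A step is *flat* if $K_n=s_n=0$. We always follow a flat step by $h_{n+1}=(R_n,0)$, the projection of $u$ onto its cut. For a flat step, $0<R_n\le(1-c)t_n$, with $c=\theta$ for Method I and $c=1/2$ for Method II. A flat step with $x_n=0$ is called *plain*.

A *block of size $\delta$* consists of four steps, labeled $1,2,3,4$, of which the first is at $(\delta,0)$. We need blocks for all small $\delta>0$, with the following properties. All limits are taken as $\delta\to0$.

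- **(B1)** $\delta>t_2>t_3>t_4$, $\limsup t_2/\delta<1$, and $0<R_4\le\min\{R_1,R_2,R_3\}$. For $i\le3$, the point $h_{i+1}$ is the projection of $u$ onto the intersection of cuts $1,\dots,i$. The point $h_4$ lies on lines 2 and 3 but not on line 1.
- **(B2)** $K_1,K_3>0$, $K_2=-\kappa<0$, $s_1=s_3=0<s_2$, and step 4 is flat. Also $m_i\le0$ for all $i$, and $m_3=0$.
- **(B3)** The numbers $x_i$, $m_i$, $\kappa$, and $\varepsilon_2s_2$ tend to zero, and $\varepsilon_1K_1^2=o(\delta^2)$.
- **(B4)** $J(2,2)\ge0$, and $\kappa|m_k|\le J(2,2)+c_0(t_2-t_k)^2$ for $k=1,4$.

**Lemma 10.** *Given such blocks, there is a compact convex set $Q$ for which the method runs through infinitely many blocks, with sizes tending to zero. Moreover, $h_n\to p=0$, the least-norm multiplier is $q^*$, and $\liminf_n\|q_n-q^*\|=0$. At the point $h_4$ of each block, the last coordinate of the dual vector is*

$$(1-t_4-\omega)s_2,\qquad\text{where }\ \omega=\frac{\kappa(1-t_4)-x_4}{\kappa+K_3}.\tag{20}$$

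*Proof.* Start at $u$ and alternate nonempty runs of plain steps with blocks. By lengthening a run, we can make the next block as small as we wish. Each new block will have to meet only finitely many smallness requirements. The sequence $\{t_n\}$ decreases strictly to zero, and every $m_k$ is nonpositive.

We first check (17), according to the type of step $n$.

- If step $n$ is flat, the left side is zero.
- If it is step 3 of a block, then $J(n,k)\le0=J(n,n)$.
- If it is step 1, the left side is at most $\varepsilon_1K_1^2=o(\delta^2)$. By (B1), and because the preceding step is flat, $|t_k-\delta|$ is at least a fixed multiple of $\delta$ for every $k\ne n$. So (17) holds when $\delta$ is small.
- If it is step 2, then $J(n,k)\le\kappa|m_k|$ and $J(n,n)\ge0$. This settles the case $m_k=0$, and (B4) settles the remaining steps of the same block. For the finitely many $k$ in earlier blocks, (17) holds if the present block is small, since $\kappa,t_n\to0$. For $k$ in a later block, it holds if that block is small, since $m_k,t_k\to0$.

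Next we check that each iterate satisfies all earlier cuts. A flat cut $j$ reads $t\le t_{j+1}$, so it holds at all later iterates. The other cuts of a block hold at all later points $(t,0)$, because $t\le R_4$ there. They also hold strictly at the points of a later block if it is small enough, because their right sides are positive.

Each $h_{n+1}$ is thus the projection of $u$ onto the intersection of some of the first $n$ cuts, and it satisfies the others. By induction, the method applied to $Q=\overline{\operatorname{conv}}\{e_k\}$ produces the prescribed trajectory.

By (B3), we may arrange that $h_n\to0$ and $e_n\to0$. Then $Q$ is compact and contains $0$. Its points have nonpositive first coordinate, so $q^*\in N_Q(0)$. Since $A^*q^*=u$, we have $p=0$, and $q^*$ is a multiplier.

Any multiplier $q$ satisfies $q^{(1)}+q^{(2)}=1$ and $\langle q,e_n\rangle\le0$. Along the plain steps, $e_n/t_n\to(0,1,0,0)$. Therefore $q^{(2)}\le0$ and $q^{(1)}\ge1$, which shows that $q^*$ has least norm.

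After a plain step only the last cut is active. Hence $q_{n+1}=(1-t_{n+1})b_n/\varepsilon_n\to q^*$ along these steps. At $h_4$ only cuts 2 and 3 are active, and

$$u-h_4=(1-t_4-\omega)(1,-\kappa)+\omega(1,K_3).$$

The dual vector is therefore $(1-t_4-\omega)b_2/\varepsilon_2+\omega b_3/\varepsilon_3$, which gives (20). □

*Proof of Theorem 9.* In both constructions, $s_1=s_3=0$ and step 4 is flat. We take $K_3=x_3/\varepsilon_3$, so that $m_3=0$. The point $h_2$ is the projection of $u$ onto cut 1:

$$t_2=\frac{R_1+K_1^2}{1+K_1^2},\qquad x_2=-(1-t_2)K_1.$$

(1) Take $K_1=\delta^{2/3}$. Then $R_1\sim t_2\sim(1-\theta)\delta$, $x_2\sim-K_1$, and $\varepsilon_1K_1^2=O(\delta^{7/3})$. Define the point $h_3$ on line 1 by

$$x_3=\sqrt\theta\,t_2,\qquad t_3=t_2-K_1(x_3-x_2)\sim t_2.$$

By (18), $h_3$ lies on line 2 exactly when

$$\kappa=\frac{\theta\varepsilon_2(1+\kappa^2)}{x_3-x_2}-K_1.$$

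For small $\delta$, the right side maps $[0,1]$ continuously into $(0,1)$. So a solution exists, and it satisfies $\kappa\sim\theta t_2/K_1$, which is of order $\delta^{1/3}$. Since $0<x_3=O(\delta)$, condition (19) holds at $h_3$.

We have $K_3\to\sqrt\theta$. Lines 2 and 3 meet at

$$h_4=h_3-\eta(\kappa,1),\qquad\eta=\frac{\theta\varepsilon_3(1+K_3^2)}{\kappa+K_3}\sim\sqrt\theta(1+\theta)t_2.$$

Thus $t_4\sim t_2$ and $x_4\sim-\theta^{3/2}t_2$. Condition (19) holds at $h_4$. Cut 1 holds strictly there, since both coordinates of $h_4$ are smaller than those of $h_3$. Moreover,

$$R_1\sim R_2\sim t_2,\qquad R_3\sim(1-\theta^2)t_2,\qquad R_4\sim(1-\theta)t_2.$$

This proves (B1).

Next, $m_1=-\varepsilon_1K_1$ and $m_4=x_4$ lie in $[-\delta,0)$, while $m_2=x_2+\varepsilon_2\kappa\sim-K_1$. Define $s_2>0$ by

$$s_2^2=\frac{\kappa(|m_2|-\delta)}{\varepsilon_2}\longrightarrow\theta.$$

Then $J(2,2)=\kappa\delta$, and (B2)–(B4) follow.

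In (20) we have $\omega\to0$, so the last coordinate tends to $\sqrt\theta$. Lemma 10 gives $\limsup_n\|q_n-q^*\|\ge\sqrt{\gamma/2}$. Since $\|u-p\|=1$, the reverse inequality is (6).

(2) Take $K_1=\delta$ and $\kappa=\delta^{1/2}$. Then $\varepsilon_1K_1^2=O(\delta^3)$, and

$$R_1\sim\tfrac12\delta^2,\qquad t_2\sim\tfrac32\delta^2,\qquad x_2\sim m_2\sim-\delta.$$

Define $s_2>0$ by $s_2^2=\kappa|m_2|/\varepsilon_2\sim\frac23\delta^{-1/2}$. Then $J(2,2)=0$ and $R_2=R(t_2)\sim\frac98\delta^4$.

Let $h_3$ be the intersection of lines 1 and 2:

$$x_3=\frac{R_1-R_2}{\delta+\kappa}\sim\tfrac12\delta^{3/2},\qquad t_3=R_2+\kappa x_3\sim\tfrac12\delta^2.$$

It follows that $K_3\sim\delta^{-1/2}$ and $R_3=R(t_3)\sim\frac18\delta^4$. Let $h_4$ be the intersection of lines 2 and 3:

$$x_4=\frac{R_3-R_2}{K_3+\kappa}\sim-\delta^{9/2},\qquad t_4=R_2+\kappa x_4\sim\tfrac98\delta^4.$$

Condition (19) holds at $h_3$ and at $h_4$, cut 1 holds strictly at $h_4$, and $0<R_4=O(\delta^8)$. Thus (B1)–(B3) hold. Property (B4) follows from

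$$\kappa|m_1|=O(\delta^{5/2})=o\big((t_2-t_1)^2\big),\qquad\kappa|m_4|=O(\delta^5)=o\big((t_2-t_4)^2\big).$$

In (20) we again have $\omega\to0$, but now $s_2\to\infty$. By Lemma 10, $\{q_n\}$ is unbounded. □
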